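\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\nd}[1]{\mathsf{#1}}
\newcommand{\vb}{\bar{\mathsf{v}}}
\newcommand{\vt}{\tilde{\mathsf{v}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\title{A short proof that resonance is optimal for a two-segmented crawler in the describing function approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elastic crawler can gain speed by timing its actuation to its own body dynamics. Shen, Leonard, Bamieh, and Arbelaiz showed this for two equal masses joined by a spring, a damper, and a sinusoidal actuator, sliding with piecewise constant anisotropic friction. In the describing function approximation, the average speed is largest when the forcing is at the undamped natural frequency. We give a short proof of their result, including the value of the maximal speed. The friction on each segment must average to zero, which fixes the fraction of the cycle spent sliding backward. The approximate friction then acts as the same linear drag on both segments, and the result follows from one sum-of-squares identity. Within the same approximation, the identity shows that the maximum is strict and global, gives the speed at every frequency, and determines the force threshold for a gait to exist.
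\end{abstract}

\section{Introduction}
\label{sec:intro}
Worms and other limbless animals advance by changing shape periodically while the ground resists backward slip more than forward slip. Chains of point masses with dry friction are a standard model of this mechanism \cite{Zimmermann2007}, and the optimal control of two-mass crawlers has been studied under various constraints \cite{Chernousko2002,Hyun2017}. A soft robot also has a natural frequency, which raises a basic design question: \textit{how fast should its actuator oscillate?} Shen, Leonard, Bamieh, and Arbelaiz \cite[\S III]{Shen2024} answered it for a two-segmented viscoelastic crawler with piecewise constant friction and a sinusoidal force of fixed amplitude. Using the describing function approximation \cite{Gelb1968}, they obtained a \textit{matching condition}: the best forcing frequency is the undamped natural frequency of the body.

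The contribution of this letter is a simpler proof of their result, for the same model and approximation. The original proof computes three Fourier coefficients of the friction for a speed of general bias and phase. It then solves three sets of harmonic balance equations, resolves two case distinctions for the phases, and applies first and second derivative tests to an implicitly defined speed. Its appendix closes by noting that the friction has zero mean. We \textit{start} from this fact, which follows directly from the dynamics. One elementary integral then gives the friction, and the sum of the equations of motion gives the shape of the gait. It remains only to read off the force that sustains this gait.

The ingredients are classical. Replacing dry friction by an equivalent viscous drag goes back to Jacobsen \cite{Jacobsen1930}; see also Den Hartog \cite{DenHartog1931} on oscillators with both kinds of damping. Finding a drift speed by setting the mean friction to zero is standard in the averaging analysis of vibration-driven bodies \cite{Fidlin2002}, \cite[\S 0.3]{Makarenkov2008}. Hyun and Verriest \cite[\S II-D]{Hyun2017} use the corresponding balance to relate the durations of the sliding phases of a two-piece worm. Our proof combines these ideas and is self-contained.

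We recall the model in \S\ref{sec:model}, state and prove the result in \S\ref{sec:resonance}, and conclude in \S\ref{sec:conclusion}. The Appendix, which the proof does not use, shows that allowing a constant offset in the strain produces no further gaits.

\section{Model of the crawler}
\label{sec:model}

\subsection{Non-dimensional dynamics}
The crawler of \cite{Shen2024} has two segments of mass $m$, connected by a spring of stiffness $k$, a damper, and an actuator. Lengths are measured in units of the body length and time in units of $1/\omega_n$, where $\omega_n := \sqrt{2k/m}$ is the undamped natural frequency. The displacements $\nd{x}_1,\nd{x}_2$ and the strain $\nd{s} := \nd{x}_1-\nd{x}_2$ obey
\begin{subequations}
\label{eq:dyn}
\begin{align}
\nd{x}_1'' &= \pi_\sigma \sigma(\nd{x}_1') - \tfrac12 \nd{s} - \zeta \nd{s}' + \pi_{\nd{f}}\,\nd{f}, \label{eq:dyn1}\\
\nd{x}_2'' &= \pi_\sigma \sigma(\nd{x}_2') + \tfrac12 \nd{s} + \zeta \nd{s}' - \pi_{\nd{f}}\,\nd{f}, \label{eq:dyn2}
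\end{align}
\end{subequations}
where primes denote derivatives in the dimensionless time $\nd{t}$. The positive constants $\pi_\sigma$, $\pi_{\nd{f}}$, and $\zeta$ are the friction strength, the actuation amplitude, and the damping ratio. The input is $\nd{f}(\nd{t}) = \sin(\omega\nd{t}+\phi)$ with $\omega>0$, so that $\omega=1$ corresponds to forcing at $\omega_n$.

\subsection{Anisotropic friction model}
The friction law is piecewise constant,
\begin{equation}
\sigma(\nd{v}) =
\begin{cases}
-\Delta, & \nd{v}\geq 0,\\
1, & \nd{v}<0,
\end{cases}
\qquad 0<\Delta<1.
\label{eq:friction}
\end{equation}
This law is denoted $\sigma_{\text{DF}}$ in \cite{Shen2024}. We do not need $\Delta$ to be small.

\section{Resonance Gives the Fastest Harmonic Gait}
\label{sec:resonance}

\subsection{Describing function approximation}
Following \cite{Shen2024}, we consider motions of the form
\begin{equation}
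\nd{s} = \nd{A}\sin(\omega\nd{t}), \qquad
\nd{x}_i' = \vb_i + \vt_i\cos(\omega\nd{t}+\theta_i),
\label{eq:ansatz}
\end{equation}
with $\nd{A}>0$ and $\vt_i\geq0$ for $i=1,2$. The describing function approximation \textit{truncates} the Fourier series of each $\sigma(\nd{x}_i')$ to its mean and fundamental harmonic. We call \eqref{eq:ansatz} a \textit{harmonic gait} if, for some phase $\phi$, it solves \eqref{eq:dyn} with the truncated friction.\footnote{These are the harmonic balance conditions of \cite{Shen2024}. That work also assumes that $0<\vb_i<\vt_i$ and that the segments are not in phase. Here both properties are derived.} Motions that differ by a translation along the ground are identified.

Since $\nd{s}'=\nd{x}_1'-\nd{x}_2'$ has zero mean, $\vb_1=\vb_2$. This common value, denoted $\vb$, is the average speed of the center of mass.

\subsection{The matching condition}
Define the constants
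\begin{equation}
\gamma := \frac{\Delta\pi}{1+\Delta}\in\Big(0,\frac{\pi}{2}\Big), \qquad
\kappa := 2\pi_\sigma\frac{1+\Delta}{\pi}\sin\gamma .
\label{eq:constants}
\end{equation}
The next proposition is the result of \cite[\S III]{Shen2024}, supplemented by existence and uniqueness. The condition $\pi_{\nd{f}}>\kappa$ is implicit there, since the gait is assumed to exist.

\begin{prop}[Optimality of resonant forcing]
\label{prop:main}
Consider the sinusoidally forced crawler \eqref{eq:dyn}--\eqref{eq:friction} in the describing function approximation. If $\pi_{\nd{f}}\leq\kappa$, there is no harmonic gait. If $\pi_{\nd{f}}>\kappa$, there is exactly one for each $\omega>0$, and its average speed satisfies
\begin{equation}
\vb \;\leq\; \vb^*_{\nd{com}} := \cos(\gamma)\,\frac{\pi_{\nd{f}}-\kappa}{2\zeta},
\label{eq:max}
\end{equation}
with equality if and only if $\omega=1$.
\end{prop}

\begin{proof}
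Take any harmonic gait.

\textit{Friction acts as a linear drag.}
In each equation of \eqref{eq:dyn}, all terms other than the friction have zero mean. Truncation preserves the mean, so $\sigma(\nd{x}_i')$ has zero mean too. By \eqref{eq:friction}, each segment therefore slides backward for the fraction $\Delta/(1+\Delta)=\gamma/\pi$ of the cycle. Hence $\vt_i>0$, and $\nd{x}_i'$ is negative on the arc of phases of half-width $\gamma$ centered at its minimum. The speed vanishes at the ends of this arc, so
\begin{equation}
\vb = \vt_i\cos\gamma, \qquad i=1,2,
\label{eq:ratio}
\end{equation}
and in particular $\vt_1=\vt_2=:\vt$.

The force $\pi_\sigma\sigma(\nd{x}_i')$ is a constant plus a pulse of height $\pi_\sigma(1+\Delta)$ on the arc. By symmetry, its fundamental harmonic peaks at the center of the arc, with amplitude
\begin{equation*}
\frac{\pi_\sigma(1+\Delta)}{\pi}\int_{-\gamma}^{\gamma}\cos\psi\,d\psi=\kappa .
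\end{equation*}
The truncated frictional force on segment $i$ is thus
\begin{equation}
-\kappa\cos(\omega\nd{t}+\theta_i) = -\frac{\kappa}{\vt}\,(\nd{x}_i'-\vb).
\label{eq:drag}
\end{equation}

\textit{Shape of the gait.}
Adding the two equations \eqref{eq:dyn} with the friction \eqref{eq:drag} shows that $\nd{w}:=\nd{x}_1'+\nd{x}_2'-2\vb$ satisfies $\nd{w}'=-(\kappa/\vt)\,\nd{w}$. As $\nd{w}$ is periodic, it vanishes. Hence $\nd{x}_{1,2}'=\vb\pm\nd{s}'/2$, which by \eqref{eq:ansatz} and \eqref{eq:ratio} means
\begin{equation}
\nd{x}_{1,2}' = \vt\,\big(\cos\gamma\pm\cos(\omega\nd{t})\big), \qquad
\nd{s} = \frac{2\vt}{\omega}\sin(\omega\nd{t}).
\label{eq:gait}
\end{equation}

\textit{Optimal frequency.}
With \eqref{eq:drag} and \eqref{eq:gait}, each equation of \eqref{eq:dyn} reads
\begin{equation}
\pi_{\nd{f}}\,\nd{f} = (2\zeta\vt+\kappa)\cos(\omega\nd{t}) + (\omega^{-1}-\omega)\,\vt\sin(\omega\nd{t}).
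\label{eq:force}
\end{equation}
Since $\nd{f}$ has unit amplitude,
\begin{equation}
\boxed{\;\pi_{\nd{f}}^2 = (2\zeta\vt+\kappa)^2 + (\omega^{-1}-\omega)^2\,\vt^2.\;}
\label{eq:identity}
\end{equation}
Thus $2\zeta\vt+\kappa\leq\pi_{\nd{f}}$, with equality exactly when $\omega=1$. By \eqref{eq:ratio}, this is \eqref{eq:max}.

\textit{Existence and uniqueness.}
Conversely, let $\vt>0$ solve \eqref{eq:identity}. The speeds \eqref{eq:gait} are negative on arcs of half-width $\gamma$, so their truncated friction is \eqref{eq:drag}, and \eqref{eq:force} holds for a suitable $\phi$. Harmonic gaits therefore correspond one-to-one to positive roots $\vt$ of \eqref{eq:identity}. Its right side increases strictly from $\kappa^2$ to $\infty$ on $\vt\geq0$. There is thus one positive root if $\pi_{\nd{f}}>\kappa$, and none otherwise.
\end{proof}

Three observations follow from the proof, for $\pi_{\nd{f}}>\kappa$:
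\begin{itemize}
\item Equation \eqref{eq:force} explains the \textit{matching condition}. Its first term is the force that overcomes damping and friction. Its second term, a quarter cycle out of phase, makes up the difference between the elastic and inertial forces. At resonance these two cancel, so the whole actuation is in phase with the strain rate. The two coefficients in \eqref{eq:force} agree with the expressions for $\pi_{\nd{f}}\sin\phi$ and $\pi_{\nd{f}}\cos\phi$ found in \cite{Shen2024}.

\item Solving the quadratic \eqref{eq:identity} gives the \textit{speed at every frequency}. With $D:=\pi_{\nd{f}}^2-\kappa^2$,
\begin{equation*}
\vb(\omega)=\frac{D\cos\gamma}{2\zeta\kappa+\sqrt{4\zeta^2\pi_{\nd{f}}^2+D\,(\omega^{-1}-\omega)^2}} .
\end{equation*}
The speed increases strictly on $(0,1]$, decreases strictly on $[1,\infty)$, and satisfies $\vb(\omega)=\vb(1/\omega)$.

\item By \eqref{eq:gait}, all harmonic gaits have the \textit{same shape}. The center of mass moves at constant speed and the segments oscillate about it in antiphase. The ratio $\vb/\vt=\cos\gamma$ depends only on the friction anisotropy.
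\end{itemize}

\section{Conclusion}
\label{sec:conclusion}
We gave a short proof of the matching condition of \cite{Shen2024} for the sinusoidally forced two-segmented crawler with piecewise constant friction. Imposing zero mean friction first reduces harmonic balance to the single identity \eqref{eq:identity}, which yields the optimal frequency, the maximal speed, and the force threshold. Like the original result, these statements concern the describing function approximation. They make no claim about the exact maximizing frequency of the untruncated dynamics.

\appendix
\subsection{A strain offset gives no further gaits}
The form \eqref{eq:ansatz}, taken from \cite{Shen2024}, prescribes a strain of zero mean. Suppose instead that $\nd{s}=\nd{s}_0+\nd{A}\sin(\omega\nd{t})$, with the rest of the definition unchanged. We show that $\nd{s}_0=0$.

As before, $\vb_1=\vb_2=\vb$. For this fixed $\vb$, the truncated frictional force on segment $i$ has the form
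\begin{equation*}
M(\vt_i)-K(\vt_i)\cos(\omega\nd{t}+\theta_i),
\end{equation*}
with the same functions $M$ and $K$ for both segments. For an amplitude $r\leq|\vb|$, the friction is constant almost everywhere and $K(r)=0$. For $r>|\vb|$, the pulse has half-width $\arccos(\vb/r)$, so
\begin{equation*}
K(r)=2\pi_\sigma\frac{1+\Delta}{\pi}\sqrt{1-\vb^2/r^2}.
\end{equation*}
Thus $K$ is nonnegative and nondecreasing.

The sum of the truncated equations \eqref{eq:dyn} shows that $M(\vt_1)+M(\vt_2)=0$ and that the two sinusoids $\nd{x}_i''+K(\vt_i)\cos(\omega\nd{t}+\theta_i)$ cancel. Their squared amplitudes $\omega^2\vt_i^2+K(\vt_i)^2$ are therefore equal. This expression is strictly increasing in $\vt_i$, so $\vt_1=\vt_2$ and $M(\vt_1)=0$. Averaging \eqref{eq:dyn1} now gives $\nd{s}_0=2M(\vt_1)=0$.

\begin{thebibliography}{9}

\bibitem{Zimmermann2007}
K.~Zimmermann and I.~Zeidis, ``Worm-like locomotion as a problem of nonlinear dynamics,'' \emph{J. Theor. Appl. Mech.}, vol.~45, no.~1, pp.~179--187, 2007.

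\bibitem{Chernousko2002}
F.~L. Chernous'ko, ``The optimum rectilinear motion of a two-mass system,'' \emph{J. Appl. Math. Mech.}, vol.~66, no.~1, pp.~1--7, 2002.

\bibitem{Hyun2017}
N.~P. Hyun and E.~I. Verriest, ``Optimal periodic locomotion for a two piece worm with an asymmetric dry friction model,'' arXiv:1710.08546, 2017.

\bibitem{Shen2024}
Y.~Shen, N.~E. Leonard, B.~Bamieh, and J.~Arbelaiz, ``Optimal gait design for nonlinear soft robotic crawlers,'' arXiv:2410.17058, 2024.

\bibitem{Gelb1968}
A.~Gelb and W.~E. Vander~Velde, \emph{Multiple-Input Describing Functions and Nonlinear System Design}. New York: McGraw-Hill, 1968.

\bibitem{Jacobsen1930}
L.~S. Jacobsen, ``Steady forced vibration as influenced by damping,'' \emph{Trans. ASME}, vol.~52, pp.~169--181, 1930.

\bibitem{DenHartog1931}
J.~P. Den~Hartog, ``Forced vibrations with combined Coulomb and viscous friction,'' \emph{Trans. ASME}, vol.~53, pp.~107--115, 1931.

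\bibitem{Fidlin2002}
A.~Fidlin, ``On the asymptotic analysis of discontinuous systems,'' \emph{Z. Angew. Math. Mech.}, vol.~82, no.~2, pp.~75--88, 2002.

\bibitem{Makarenkov2008}
O.~Makarenkov, ``Stability of non-sticking periodic oscillations obtained via the averaging method in discontinuous systems. I. Smooth outside of the discontinuity surfaces systems'' (in Russian), arXiv:0810.4794, 2008.

\end{thebibliography}

\end{document}
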